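# A Fifth-Power Law for Avoiding Maneuvering Obstacles of Arbitrary Speed by Steering Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent safety certificate for nonholonomic robots compares an obstacle's maneuvering capability $\kappa$ with the weaker of the robot's longitudinal and steering authorities. We determine how far any controller can improve on this comparison against many obstacles. The robot is a planar kinematic bicycle with top speed $v_{\max}$, turning radius $R$ and steering authority $c=v_{\max}^2/R$. Its collision radius $r$ is measured from the rear axle. The obstacles start far away, may overlap, and may have any finite speed limit. When $\kappa$ is at least twice the longitudinal authority, the least number of obstacles that can force a collision is, up to absolute constants,
$$1+\frac{v_{\max}^2}{\kappa\,\bigl(r+R(\kappa/c)^4\bigr)}.$$
If also $\kappa\le c$, then order $(c/\kappa)^5$ obstacles are necessary and sufficient to hit an arbitrarily small robot. That attack uses speeds of order $(c/\kappa)^2v_{\max}$. The matching controller only steers, applies at every obstacle speed limit, and is safe for all time.

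## I. Introduction

A robot among maneuvering obstacles needs a guarantee that covers all of their admissible motions. Control Barrier Functions (CBFs) [1] provide such guarantees through set invariance. The dynamic parabolic CBF [2] does so for a kinematic bicycle and one constant-velocity obstacle. Sah, Banday and Keshavan [3] extend it to an obstacle of capability $\kappa$, under hypotheses that include
$$\kappa<c_{\min}=\min\{a_{\max},\ v_{\min}^2\beta_{\max}/\ell_r\}.\tag{1}$$
They observe numerically that (1) is conservative, and they prove feasibility for one obstacle only. Methods for composing barriers [4] and exact feasibility tests [5] treat multiple constraints, but do not determine how many obstacles the best controller can withstand. This leaves two questions about (1). Must the weaker authority appear in it? If steering is the stronger authority, how much does it buy?

Differential games give partial answers. A single constant-speed car achieves point capture of another from all initial states exactly when it is faster and has at least as much lateral acceleration [6]. An evader with a suitable advantage over each pursuer avoids point capture by any finite number of them [7], [8]. One pursuer with acceleration $\kappa$ can approach an evader of speed $v$ to a distance of order $v^2/\kappa$ [9]. Linearized guidance theory shows that an evader's useful acceleration depends on the approach angle [10]. We know of no earlier determination of how many less agile pursuers are needed to hit a car at arbitrarily small radius.

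In this paper, we find that number up to a constant factor, together with its dependence on the radius. The attack approaches from the side, where steering barely changes the miss distance. The defense is a turn whose radius varies randomly on many time scales. It adapts the unpredictable paths of Benjamini, Pemantle and Peres [11] and the time-varying random drift of Häggström and Mossel [12] to a nonholonomic vehicle and a reacting opponent. The potential method of Erdős and Selfridge [13], [14] then removes the randomness.

The contributions, all for distant, possibly overlapping obstacles and clearance measured at the rear axle, are the following.

1. For $2a_{\max}\le\kappa\le c$, we construct $O((c/\kappa)^5)$ fast obstacles that force a collision with every causal controller, at every radius $r>0$.
2. We prove that steering alone avoids $N$ obstacles with any finite speed limit forever if $\kappa$ is at most a small constant times $\min\{v_{\max}^2/(Nr),\,cN^{-1/5}\}$. This is optimal up to a constant when $N$ is large and $a_{\max}\le cN^{-1/5}$.
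3. For a robot whose speed can vary, we identify $\min\{a_{\max},c\}$ as the exact threshold for keeping some positive clearance from every finite number of obstacles of any speed. The evasion half of this statement adapts classical arguments.

Section II states the problem, and Section III constructs the attacks. Section IV analyzes the randomized turn, and Section V converts it into a controller. Section VI assembles the results, and Section VII concludes.

## II. Background and Problem Statement

### A. Kinematic Bicycle Model

We use the model of [2], [3]. With heading vector $e=(\cos\theta,\sin\theta)$,
$$\dot p_{\rm com}=ve+v\beta e^\perp,\qquad \dot\theta=v\beta/\ell_r,\qquad \dot v=a,$$
where $|a|\le a_{\max}$, $|\beta|\le\beta_{\max}$ and $0<v_{\min}\le v\le v_{\max}$. The robot starts at speed $v_{\max}$, and $a_{\max}=0$ is allowed. The rear axle $p=p_{\rm com}-\ell_re$ satisfies exactly
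$$\dot p=ve,\qquad \ddot p=ae+v\dot\theta e^\perp.\tag{2}$$

Put $R=\ell_r/\beta_{\max}$ and $c=v_{\max}^2/R$. Sections III–V, the Appendix and all proofs use units in which $v_{\max}=R=c=1$. Then $|\dot p|$, $|\dot\theta|$ and $|v\dot\theta|$ are at most $1$. The letter $C$ denotes absolute constants that may change between occurrences.

### B. Obstacle Capability and the Forcing Number

**Definition 1 (Obstacle class [3]).** An obstacle of class $(\bar a,\bar\omega,V)$ is a unicycle with position $q$, speed in $[0,V]$, longitudinal acceleration bounded by $\bar a$, and turning rate bounded by $\bar\omega$. Its *capability* is $\bar a+V\bar\omega$, which bounds $|\ddot q|$.

As in [3], obstacles need not avoid one another. A *collision* occurs when $|p-q_j|<r$ for some obstacle $j$.

**Definition 2 (Forcing number).** We call $N$ obstacles of a class *avoidable* if some distance $D$ and some causal controller have the following property. No collision ever occurs, for any $N$ motions of that class starting at distance at least $D$. The *forcing number* $N^*(\kappa,r)$ is the least $N$ that is not avoidable for some class of capability at most $\kappa$.

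The forcing number is at least $1$ and is nonincreasing in $\kappa$ and $r$.

**Remark 1.** In [3], the collision disc is centered at $p_{\rm com}$. For $r>\ell_r$, the corresponding forcing number lies between $N^*(\kappa,r+\ell_r)$ and $N^*(\kappa,r-\ell_r)$. Our bounds on $N^*$ therefore hold for that convention, with different absolute constants, whenever $r\ge2\ell_r$.

## III. Adversarial Obstacle Formations

### A. Setup and Tracking

We describe obstacles that use the robot's trajectory up to the current time, including its acceleration, and come within $r/2$ of it. Applying the same rule to the delayed trajectory $p(t-r/4)$, extended backward by straight motion, still produces a collision. The delay makes the interaction with any causal controller well defined, so we omit it below.

**Lemma 1.** For $\epsilon>0$, let
$$\dot y=\epsilon(p-y),\qquad \dot m=\epsilon(y-m),\qquad y(0)=m(0)=p(0).$$
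Then $|p-m|\le2/\epsilon$, $|\dot m|\le1$ and $|\ddot m|\le2\epsilon$.

*Proof.* From $\frac{d}{dt}(p-y)=\dot p-\epsilon(p-y)$ we get $|p-y|\le1/\epsilon$, so $|\dot y|\le1$. The same argument gives $|y-m|\le1/\epsilon$ and $|\dot m|\le1$. Finally, $\ddot m=\epsilon(\dot y-\dot m)$. ∎

### B. A Single Wall

**Proposition 2.** For all $\kappa,r>0$, we have $N^*(\kappa,r)\le3+32/(\kappa r)$, using obstacles of speed at most $3$.

*Proof.* Take $\epsilon=\kappa/8$, a unit vector $\nu$, and
$$q_j=m+2(t-T)\nu^\perp+jr\nu,\qquad |j|\le\lceil2/(\epsilon r)\rceil.$$
The speeds lie in $[1,3]$ and the accelerations are at most $2\epsilon$. These motions belong to the class $(2\epsilon,2\epsilon,3)$, of capability $\kappa$. They start arbitrarily far away when $T$ is large.

The quantity $\nu^\perp\cdot(q_j-p)$ is independent of $j$ and changes sign. When it vanishes, Lemma 1 places some $q_j$ within $r/2$ of $p$. ∎

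### C. Converging Walls

The next construction removes the dependence on $r$.

**Proposition 3.** If $\kappa>a_{\max}$, there is a class of capability at most $\kappa$ for which
$$C\min\{\kappa-a_{\max},1\}^{-5}$$
obstacles are not avoidable at any $r>0$. If $\kappa>1$, the same holds for some finite number of obstacles, whatever the value of $a_{\max}$.

*Proof.* *Formation.* Let $\epsilon=\min\{\kappa-a_{\max},1\}/10$, and let $V_0$ be large. For each of $\lceil2\pi/\epsilon\rceil$ equally spaced unit vectors $\nu$, use the wall
$$q_{\nu,j}=m+V_0(t-T)\nu^\perp+j\epsilon^3\nu,\qquad |j|\le7\epsilon^{-4}.$$
There are at most $C\epsilon^{-5}$ obstacles, all initially at distance at least $V_0T$.

*Selection.* At $t_0=T-3\epsilon$, choose $\nu$ within angle $\epsilon$ of the robot's heading. All members of this wall have relative velocity $w=V_0\nu^\perp+\dot m-\dot p$ at $t_0$. Let $n\perp w$ be the unit vector with $n\cdot\nu>0$. Then $V_0|n\cdot\nu^\perp|\le2$, so $n$ is within angle $\epsilon$ of $\nu$ for large $V_0$.

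At $t_0$, the offsets $n\cdot(q_{\nu,j}-p)$ form an arithmetic progression with step in $[\epsilon^3/2,\epsilon^3]$. The term $j=0$ has magnitude at most $2/\epsilon+6\epsilon\le3/\epsilon$. Hence some member $q$ has offset $z_0$ with $|z_0|\le\epsilon^3$. The derivative of its offset is $n\cdot w=0$.

*Interception.* On $[t_0,T+\epsilon]$, this member uses
$$\ddot q=(n\cdot\ddot p+g)\,n.$$
Here $g=-z_0/\epsilon^2$ for time $\epsilon$, then $g=z_0/\epsilon^2$ for time $\epsilon$, and then $g=0$. Consequently $n\cdot(q-p)=0$ throughout $[T-\epsilon,T+\epsilon]$.

With $\hat w=w/|w|$, the other coordinate $\hat w\cdot(q-p)$ differs from $V_0(t-T)\,\hat w\cdot\nu^\perp$ by at most $3/\epsilon$. For $V_0\ge C\epsilon^{-2}$ it changes sign on that interval, so $q=p$ at some time. All obstacles coast after $T+\epsilon$.

*Capability.* During the interception, the heading stays within angle $6\epsilon$ of $n$. By (2), $|\ddot q|\le a_{\max}+7\epsilon$. All obstacle speeds lie within some $B$ of $V_0$, where $B$ is independent of $V_0$ and $T$.

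The longitudinal acceleration is at most $2\epsilon$ in formation. During the interception it tends to zero as $V_0\to\infty$, because $n\cdot\dot q$ stays bounded. For large $V_0$, the motions therefore lie in a class of capability at most
$$2\epsilon+(a_{\max}+7\epsilon)\frac{V_0+B}{V_0-B}\le a_{\max}+10\epsilon\le\kappa.$$
When $a_{\max}\le1$, the choice $V_0=C\epsilon^{-2}$ meets all these requirements.

For the second claim, choose $\nu$ within angle $\epsilon$ of $e^\perp$ instead. Then $|\ddot q|\le1+(6a_{\max}+1)\epsilon$, and a sufficiently small $\epsilon$ works. ∎

**Remark 2.** The exponent has three sources: $\epsilon^{-1}$ directions, walls of length $\epsilon^{-1}$, and spacing $\epsilon^3$. We next show that no choice of speeds, arrival times or repeated passes improves it.

## IV. Unpredictability of a Randomized Turn

Throughout Sections IV and V, $\kappa\le1/4$ is a power of $4$ and $\kappa^4\le r\le1$. Obstacles may follow any motions with $|\ddot q|\le\kappa$ and $|\dot q|\le V$.

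### A. The Randomized Turn

The robot keeps unit speed and always turns left. We use the number $s$ of turns made as a clock, so that
$$e(s)=(\cos2\pi s,\sin2\pi s),\qquad \frac{dt}{ds}=\rho(s),\qquad \frac{dp}{ds}=\rho(s)e(s).$$
Every $\rho$ with values in $[7,9]$ is admissible. In this clock, time and position are both linear in $\rho$.

A *scale* is a power of $4$ in $[\kappa^2,1/\kappa]$. A *block* of scale $\tau$ is an interval $[i\tau,(i+1)\tau)$ with integer $i\ge0$. Each block carries coefficients $\xi_0,\xi_1,\xi_2\in[-1,1]$. With $\bar\tau=\min\{\tau,1\}$, set
$$\rho(s)=8+\sum_\tau b_\tau\Bigl(\xi_0+\xi_1\cos\frac{2\pi s}{\bar\tau}+\xi_2\sin\frac{2\pi s}{\bar\tau}\Bigr),$$
where each term uses the block of scale $\tau$ containing $s$, and
$$b_\tau=\frac1{27}\max_{\sigma\in\{\kappa,1,1/\kappa\}}\min\Bigl\{\frac\tau\sigma,\frac\sigma\tau\Bigr\}^{1/2}.\tag{3}$$
Since $\sum_\tau b_\tau\le1/3$, we have $\rho\in[7,9]$.

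At each multiple of $\kappa^2$, the robot makes a *move* by choosing the coefficients of the blocks that start there. The obstacle sees the move and chooses its motion until the next one. The *history* at such a clock value consists of the initial states and all earlier choices.

The randomized robot draws its coefficients independently and uniformly, then rounds them to a finite grid. We take the grid so fine that rounding one block of each scale changes $t(s)$ and $p(s)$ by at most $\kappa^4/(1+V)$.

In this section, one obstacle follows an arbitrary strategy, and $x(s)=p(s)-q(t(s))$.

**Lemma 4.** The coefficients $\xi_1,\xi_2$ of a complete block do not affect elapsed time. Their contribution to position is $b_\tau\tau(\xi_1,\xi_2)/2$ if $\tau\ge1$. If $\tau<1$ and the block has midpoint $s_J$, it is
$$-\,b_\tau\frac{\tau\sin\pi\tau}{\pi(1-\tau^2)}\bigl(\tau\xi_1e(s_J)+\xi_2e^\perp(s_J)\bigr).\tag{4}$$
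Before rounding, this contribution is uniform on a centered rectangle that contains a centered disc of radius $C^{-1}b_\tau\tau\bar\tau^2$.

*Proof.* Both trigonometric factors have mean zero on the block. For $\tau\ge1$, use orthogonality over whole turns. For $\tau<1$, substitute $e(s_J+u)=e(s_J)\cos2\pi u+e^\perp(s_J)\sin2\pi u$ and integrate over $|u|\le\tau/2$. The mixed terms are odd, and the product-to-sum formulas give (4). ∎

### B. Worst-Case Effect of Obstacle Corrections

The obstacle can correct its aim after each block. The next lemma shows that this gains little when each correction is small relative to the randomness that follows it.

**Lemma 5.** Let $Y_0,\dots,Y_k$ be independent and uniform on centered rectangles $\Pi_i\subset\mathbb R^2$, or on centered intervals $\Pi_i\subset\mathbb R$. For $i\ge1$, let $d_i\in\epsilon_i\Pi_i$ be a function of $Y_0,\dots,Y_{i-1}$. Then $Y_0+\sum_{i\ge1}(Y_i+d_i)$ has density at most
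$$|\Pi_0|^{-1}\exp\Bigl(2\sum_{i\ge1}\epsilon_i\Bigr).$$

*Proof.* Put $d_0=0$ and $\epsilon_0=0$. Given the earlier variables, $Y_i+d_i$ has density at most $f_i=|\Pi_i|^{-1}\mathbf 1_{(1+\epsilon_i)\Pi_i}$. The joint density is therefore at most $\prod_i f_i$. The sum has density at most
$$f_0*\dots*f_k\le\sup f_0\prod_{i\ge1}\int f_i\le|\Pi_0|^{-1}\prod_{i\ge1}(1+\epsilon_i)^2.\qquad∎$$

For a target clock value $s$, select at each scale under consideration a block $J_\tau\subset[s-4\tau,s-\tau]$. These blocks are disjoint, and larger ones come first. Let $\hat q_\tau$ be the obstacle's position at time $t(s)$, extrapolated at constant velocity from the start of $J_\tau$. The remaining time is at most $36\tau$, so
$$|q(t(s))-\hat q_\tau|\le C\kappa\tau^2.\tag{5}$$

**Lemma 6.** Let $\sigma\in\{1,1/\kappa\}$. Fix a history at $s_0$, and let $s\ge s_0+4\sigma$.

(i) For every interval $I$ of length at least $1/(1+V)$, we have $\Pr(t(s)\in I)\le C|I|/\sigma$.

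(ii) Conditionally on $t(s)$, for every rectangle $K$ with sides at least $\kappa^3$, we have $\Pr(x(s)\in K)\le C|K|/\sigma^2$.

*Proof.* The coefficient $\xi_0$ of $J_\sigma$ adds $\sigma\xi_0/27$ to $t(s)$, which proves (i).

For (ii), condition on all coefficients except $\xi_1,\xi_2$ of the blocks $J_\tau$ with $\kappa\le\tau\le\sigma$. By Lemma 4, this fixes $t(s)$ and the starting times of those blocks. Let $Y_\tau$ be their unrounded contributions to position. Then $\hat q_\sigma$ is fixed, and $\hat q_\tau$ depends only on the $Y$'s of larger scale. By (5) and the choice of grid,
$$x(s)=\text{const}+Y_\sigma+\sum_{\kappa\le\tau<\sigma}\bigl(Y_\tau+\hat q_{4\tau}-\hat q_\tau\bigr)+O(\kappa^3).\tag{6}$$
Lemma 5 applies with
$$\epsilon_\tau=\frac{C\kappa\tau^2}{b_\tau\tau\bar\tau^2}\le
\begin{cases}C(\kappa\tau)^{1/2},&1\le\tau\le1/\kappa,\\ C(\kappa/\tau)^{1/2},&\kappa\le\tau\le1,\end{cases}$$
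where the inequality uses (3). These numbers have a bounded sum. Without its error term, (6) thus has density at most $C/\sigma^2$. Enlarging $K$ by $O(\kappa^3)$ changes its area by a bounded factor. ∎

### C. Collision Probability in One Turn

Lemma 6 resolves distances down to $\kappa^3$. We gain one more power of $\kappa$ because only a small part of each turn exposes the robot's side to the obstacle.

**Proposition 7.** Given any history at an integer $k$, the probability of a collision with $s\in[k+4,k+5]$ is at most $Cr$.

*Proof.* Let $\zeta$ be the obstacle's velocity at $k$, and put $U=1+|\zeta|$. At most $45$ time units pass on $[k,k+5]$, so $|\dot q-\zeta|\le45\kappa$ and
$$x(s)=x(k)-\zeta\,(t(s)-t(k))+O(1).$$
Thus $|x(s)|\le C$ confines $t(s)$ to a fixed interval of length $C/U$. For $s\in[k+4,k+5]$, Lemma 6 with $\sigma=1$ gives
$$\Pr(x(s)\in K)\le C|K|/U\tag{7}$$
for centered rectangles $K$ with sides between $\kappa^3$ and an absolute constant.

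Suppose first that $r\ge\kappa^3$. A collision implies $|x(s)|\le Cr$ at some point of a grid with spacing $r/U$. Summing (7) over the grid proves the claim. From now on, let $r<\kappa^3$.

Define the normalized longitudinal and total relative speeds
$$\alpha(s)=\frac{|1-\zeta\cdot e(s)|}{U},\qquad W(s)=\frac{|e(s)-\zeta|}{U}.$$
Both are $2\pi$-Lipschitz. They satisfy $\alpha\le W\le1$ and, almost everywhere, $W\le\alpha+|\alpha'|$.

Divide $[k+4,k+5]$ into slots of length $\kappa$. With $\alpha$ and $W$ evaluated at the start of a slot, we claim that
$$\Pr(\text{collision in the slot})\le C\kappa(W+\kappa)\Bigl(r+\frac{\kappa^5}{(\alpha+\kappa)^2}\Bigr).\tag{8}$$
Fix a large absolute constant $C_1$.

*Case 1: $\alpha\le C_1\kappa$.* The relative speed in the slot is at most $CU(W+\kappa)$. A collision implies $|x(s)|\le C\kappa^3$ at one of $CU(W+\kappa)/\kappa^2$ equally spaced points. By (7), each such event has probability at most $C\kappa^6/U$. The total is $C\kappa^4(W+\kappa)$, which gives (8).

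*Case 2: $\alpha>C_1\kappa$.* Use a grid with spacing $h=\kappa^3/(\alpha U)\le\kappa^2$. It has at most $C\alpha U/\kappa^2$ points in the slot. For a grid point $s$, put
$$w=e(s)-\dot q(t(s-\kappa)),$$
and let $n=w^\perp/|w|$. For large $C_1$,
$$\alpha U/2\le|w\cdot e(s)|\le2\alpha U,\qquad |w|\le2WU.\tag{9}$$

Within clock distance $h$ of $s$, the relative velocity is $w+O(\kappa^2)$. Since $r\ge\kappa^4$, a collision at such a clock value $s'$ gives $x(s)=(t(s)-t(s'))w+O(r)$. It therefore implies both of the events
$$E_1:\ |x(s)\cdot e(s)|\le C\kappa^3\ \text{ and }\ |x(s)\cdot e^\perp(s)|\le C\kappa^2,$$
$$E_2:\ |n\cdot x(s)|\le Cr.$$

Let $\tau_*$ be the least scale that is at least $\kappa^2/\alpha$. For large $C_1$, we have $\tau_*\le\kappa/4$. Condition on all coefficients except $\xi_2$ of the blocks $J_\tau$ with $\tau_*\le\tau\le\kappa/4$. This fixes $t(s)$, $n$ and $\hat q_{\kappa/4}$.

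The midpoints of these blocks are within $\kappa$ of $s$. By (4) and (5), varying the free coefficients moves $x(s)$ by at most $C\kappa^3$ along $e(s)$ and $C\kappa^2$ along $e^\perp(s)$. If $E_1$ holds for one value of the free coefficients, it therefore holds for all values with a larger constant. By (7), the conditioning values for which $E_1$ is possible have total probability at most $C\kappa^5/U$.

It remains to bound the conditional probability of $E_2$. By (9), each of the midpoints $s_J$ satisfies
$$|n\cdot e^\perp(s_J)|\ge\frac{\alpha}{4W}-2\pi\kappa\ge\frac{\alpha}{8W}.$$
Before rounding, the free coefficient of $J_\tau$ thus adds to $n\cdot x(s)$ a variable that is uniform on a centered interval of length at least $C^{-1}b_\tau\tau^2\alpha/W$. Telescope the extrapolations as in (6), and apply Lemma 5 on the line with
$$\epsilon_\tau\le\frac{C\kappa}{\alpha b_\tau}\le C\,\frac\kappa\alpha\Bigl(\frac\kappa\tau\Bigr)^{1/2},\qquad \sum_{\tau\ge\tau_*}\epsilon_\tau\le C\Bigl(\frac\kappa\alpha\Bigr)^{1/2}\le C.$$
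The first interval has length at least $C^{-1}\kappa^2\alpha/W$. The final extrapolation error is at most $C\kappa\tau_*^2\le C\kappa^5/\alpha^2$, and the rounding error is at most $r$. Hence $E_2$ has conditional probability at most $CW(r+\kappa^5/\alpha^2)/(\alpha\kappa^2)$.

A union bound over the grid now gives
$$C\cdot\frac{\alpha U}{\kappa^2}\cdot\frac{\kappa^5}{U}\cdot\frac{W}{\alpha\kappa^2}\Bigl(r+\frac{\kappa^5}{\alpha^2}\Bigr)=C\kappa W\Bigl(r+\frac{\kappa^5}{\alpha^2}\Bigr),$$
which proves (8).

*Summation.* Both $W+\kappa$ and $\alpha+\kappa$ vary by bounded factors within a slot. The sum of (8) over all slots is thus at most
$$Cr+C\kappa^5\int_{k+4}^{k+5}\frac{\alpha+\kappa+|\alpha'|}{(\alpha+\kappa)^2}\,ds.$$
The integral of $1/(\alpha+\kappa)$ is at most $1/\kappa$. The function $\alpha$ has a bounded number of monotone pieces, and on each the term containing $|\alpha'|$ contributes at most $1/\kappa$. The total is at most $C(r+\kappa^4)\le Cr$. ∎

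### D. Collision Probability in One Epoch

Divide the clock axis into *epochs* of length $L=8/\kappa$.

**Proposition 8.** Given any history at the start $s_0$ of an epoch, the probability of a collision in the following epoch is at most $C_2\kappa r$, where $C_2$ is an absolute constant.

*Proof.* Let $\zeta$ be the obstacle's velocity at $s_0$, and put $U=\min\{1+|\zeta|,1/\kappa\}$. The two epochs last at most $144/\kappa$ time units. Throughout them, $dx/dt=-\zeta+O(1)$, and so
$$x(s)=x(s_0)-\zeta\,(t(s)-t(s_0))+O(1/\kappa).\tag{10}$$

Let $k$ be an integer with $[k+4,k+5]$ in the second epoch, so that $k\ge s_0+4/\kappa$. A collision in this turn requires the event $G_k$ that $x(k)$ is within distance $C$ of the segment $[0,45\zeta]$. This event is determined by the history at $k$.

On $G_k$, the time $t(k)$ lies in a fixed interval of length $C/(\kappa U)$. For $|\zeta|\le1$, this follows from the duration of the epochs. Otherwise (10) gives an interval of length $45+C/(\kappa|\zeta|)\le C/(\kappa U)$.

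Given $t(k)$, equation (10) and $G_k$ together place $x(k)$ in a fixed rectangle with sides $CU$ and $C$. Lemma 6 with $\sigma=1/\kappa$ yields
$$\Pr(G_k)\le\frac CU\cdot C\kappa^2U\le C\kappa^2.$$
By Proposition 7, each of the $L$ turns has collision probability at most $C\kappa^2r$. ∎

## V. Controller Formulation

The controller is deterministic. It assigns each obstacle a risk, computed against the randomized robot, and keeps the sum of these risks below one.

**Proposition 9.** If $N<1/(4C_2\kappa r)$, then $N$ obstacles of any class of capability at most $\kappa$ are avoidable with $a\equiv0$.

*Proof.* Fix an epoch. For each history in it, including its endpoint, define
$$\Phi_j=\sup\bigl[\Pr(j\text{ collides in this epoch})+2\Pr(j\text{ collides in the next})\bigr].$$
The supremum is over continuation strategies of obstacle $j$, and the robot continues randomly. A collision that has already occurred in this epoch counts in the first term.

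The robot has finitely many moves, so near-optimal continuations after the different moves combine into one strategy. Consequently, $\Phi_j$ is at least the expectation, over the next move, of the supremum of the new $\Phi_j$ over replies of obstacle $j$. The controller chooses
$$\arg\min_{\rm move}\ \sum_{j=1}^N\ \sup_{\text{reply of }j}\Phi_j.$$
With this choice, $\sum_j\Phi_j$ cannot increase during the epoch.

At the start of an epoch, let $A_j$ be the supremum of the probability that $j$ collides in it. We show by induction that $\sum_jA_j\le1/2$. In the first epoch, every $A_j$ is zero if $D>r+9L(1+V)$. If the bound holds at the start of an epoch, Proposition 8 gives
$$\sum_j\Phi_j\le\tfrac12+2C_2N\kappa r<1.$$
At the end of the epoch, $\Phi_j$ equals the indicator of a collision with $j$ plus twice the new $A_j$. Hence no collision has occurred, and the new values sum to less than $1/2$. ∎

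## VI. Results

We now return to physical units.

### A. The Number of Obstacles

**Theorem 10.** Let $\kappa,r>0$, and define
$$r_0=R\Bigl(\frac\kappa c\Bigr)^4,\qquad \mathcal N=1+\frac{v_{\max}^2}{\kappa(r+r_0)}.$$
There is an absolute constant $C$ such that the following hold.

(i) *Avoidance.* For every $a_{\max}\ge0$, we have $N^*(\kappa,r)\ge\mathcal N/C$. Steering at constant speed suffices.

(ii) *Forced collision.* If $\kappa\ge2a_{\max}$ or $r\ge r_0$, then $N^*(\kappa,r)\le C\mathcal N$. When $r\ge r_0$, obstacle speeds of at most $3v_{\max}$ suffice.

In particular, for $2a_{\max}\le\kappa\le c$ and $0<r\le r_0$,
$$\boxed{\,N^*(\kappa,r)=\Theta\bigl((c/\kappa)^5\bigr)\,}$$

*Proof.* *(i)* Since $N^*\ge1$, it suffices to prove $N^*\ge C^{-1}/(\kappa(r+\kappa^4))$ in normalized units.

Suppose $r\le1$. The bound is trivial for $\kappa>1/4$. Otherwise, round $\kappa$ up to a power of $4$, replace $r$ by $\max\{r,\kappa^4\}$, and apply Proposition 9.

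If $r>1$, let the robot use $r$ as its minimum turning radius. After rescaling, the collision radius is $1$ and the capability is $\kappa r$. The previous case gives $N^*\ge C^{-1}/(\kappa r)$ when $\kappa r\le1$, and this is trivial otherwise.

*(ii)* If $r\ge\kappa^4$, apply Proposition 2. If $r<\kappa^4$ and $\kappa\ge2a_{\max}$, Proposition 3 gives $N^*\le C(1+\kappa^{-5})\le C\mathcal N$. ∎

### B. The Best Capability Comparison

**Corollary 11.** Let $\kappa_N=\sup\{\kappa:N<N^*(\kappa,r)\}$. For every $N\ge1$,
$$\kappa_N\ge C^{-1}\min\Bigl\{\frac{v_{\max}^2}{Nr},\ \frac{c}{N^{1/5}}\Bigr\}.$$
If $N$ exceeds an absolute constant and $a_{\max}\le cN^{-1/5}$, then $\kappa_N$ is also at most $C$ times this minimum.

*Proof.* If $\kappa$ is a small multiple of the minimum, then $\kappa r+\kappa^5$ is at most a small multiple of $1/N$, and Theorem 10(i) applies. Conversely, let $N$ be large. Proposition 2 gives $N^*\le N$ at $\kappa=C/(Nr)$. Proposition 3 does so at $\kappa=CN^{-1/5}\ge2a_{\max}$. ∎

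**Corollary 12.** Suppose $v_{\min}<v_{\max}$, and put
$$\kappa^*=\min\{a_{\max},\ v_{\max}^2\beta_{\max}/\ell_r\}.$$
For every class of capability less than $\kappa^*$ and every $N$, there is an $r>0$ at which $N$ obstacles are avoidable. For every $\kappa>\kappa^*$, there are a class of capability at most $\kappa$ and a finite number of obstacles that are not avoidable at any $r>0$.

*Proof.* Combine Lemma 13 in the Appendix with Proposition 3. ∎

The minimum in (1) is therefore intrinsic to the problem. For positive clearance against any number of obstacles of any speed, $v_{\min}$ can be replaced by $v_{\max}$, and no larger threshold is possible. For the vehicle in [3], $c_{\min}=1.4$, $\kappa^*=5$ and $c=17.15$, all in m/s².

**Remark 3.** These results limit extensions of the one-obstacle theorem of [3] and do not contradict it. Both attacks use obstacles faster than the robot, unlike the simulations in [3]. When $\kappa\ll c$, the fifth-power regime concerns radii much smaller than the turning radius. The controller ensures safety only, and we do not claim that it is efficient to compute.

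## VII. Conclusion

Against distant obstacles of arbitrary speed and capability $\kappa\le c$, a robot that only steers behaves, up to constants, as though its collision radius were enlarged by $R(\kappa/c)^4$. As the true radius tends to zero, the number of obstacles needed to defeat it saturates at order $(c/\kappa)^5$. Longitudinal authority of at most $\kappa/2$ does not change this order.

Two questions remain open: the optimal count for $r\ll r_0$ under a fixed obstacle speed limit, and its rate of growth as $\kappa$ decreases to a positive $a_{\max}<c$.

## Appendix: Evasion Below the Weaker Authority

The following argument adapts the nested evasion maneuvers of [7], [8]. We include it to account for the robot's speed limits.

**Lemma 13.** Suppose $v_{\min}<1$ and $\kappa<\min\{a_{\max},1\}$. For every $N$ and $V$, there is an $r>0$ at which $N$ obstacles with $|\ddot q|\le\kappa$ and $|\dot q|\le V$ are avoidable.

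*Proof.* Choose $\mu$ with $\kappa<\mu<\min\{a_{\max},1\}$, and put $g=(\mu-\kappa)/2$. Every acceleration of norm $\mu$ is admissible in the velocity annulus $\max\{v_{\min},\sqrt\mu\}<|\dot p|<1$. Choose a velocity $z$ along the initial heading and a time $T>0$ such that the closed disc of radius $3\mu T$ about $z$ lies in this annulus. For large $D$, the robot reaches velocity $z$ while all obstacles are distant.

*One maneuver.* Fix an integer $M\ge2$ with $\mu\cos(\pi/M)\ge\kappa+g$. For a small $t_0>0$, set $\delta=gt_0^2/24$, $t_{-1}=0$, and $t_i=(12\mu/g)^it_0$ for $i\ge0$. Suppose that at time $0$ the vector $x=p-q$ has norm $\delta$, and that a unit vector $u$ satisfies $u\cdot\dot x(0)\ge0$.

Choose a unit vector $n_0\perp\dot x(0)$ with $n_0\cdot x(0)\ge0$. Join it to $n_M=u$ by unit vectors $n_i$ with $n_i\cdot\dot x(0)\ge0$ and consecutive angles at most $\pi/M$. The *maneuver toward $u$* commands acceleration $\mu n_i$ on $[t_{i-1},t_i]$, for $0\le i\le M$.

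Allow the actual acceleration to differ from this command by $\eta\le gt_0/8$ in $L^1$. Under the command, $n_i\cdot\ddot x\ge g$ on the $i$th and $(i+1)$st intervals, and $n_i\cdot\ddot x\ge-2\mu$ earlier. Hence, for $i<M$ and $t\in[t_i,t_{i+1}]$, and also for $i=M$ and $t=t_M$,
$$n_i\cdot\dot x\ge gt-3\mu t_{i-1}-\eta>0,$$
$$n_i\cdot x\ge-\delta+gt^2/2-3\mu t_{i-1}t-\eta t\ge2\delta.$$
On $[0,t_0]$, we have $|x|\ge\max\{\delta-(1+V)t,\ gt^2/2-\eta t\}$. This has a positive lower bound if $\eta\le g\delta/(8(1+V))$. The maneuver thus keeps a positive clearance and ends with $u\cdot x\ge2\delta$ and $u\cdot\dot x>0$.

*Nesting.* Layer $0$ holds, on each period of length $T$, an acceleration of norm $\mu$ pointing from the period's initial velocity toward $z$. If the two coincide, the direction is arbitrary.

Layer $j$ passes on the command $\mu u$ of layer $j-1$, except during its own maneuvers. When it is idle and $|x_j|=\delta_j$, it runs a maneuver to completion. The maneuver is toward $u$ if $u\cdot\dot x_j\ge0$, and toward $-u$ otherwise. The layer starts at most two maneuvers per constant piece of its incoming command, where pieces have length at most $T$. The robot applies the output of layer $N$.

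The number of pieces and maneuvers meeting any interval of length $T$ is bounded in terms of $N$ and $M$. We can therefore choose the maneuver durations successively, each at most $T$, so that later layers change the output of layer $j$ by at most $\eta_j$ in $L^1$ on such an interval. We take $\eta_0=\mu T$. For $j\ge1$, we take $\eta_j<\delta_j/T$ small enough for the maneuver estimates.

*Verification.* If $|\dot p-z|\le2\mu T$ at the start of a period, this distance stays at most $3\mu T$ during the period and is at most $\mu T+\eta_0=2\mu T$ at its end. All commands are therefore admissible.

It remains to check that two maneuvers per piece suffice. After a maneuver toward $u$, we have $u\cdot x_j\ge2\delta_j-\eta_jT>\delta_j$ for the rest of the piece. After a maneuver toward $-u$, a return to $|x_j|=\delta_j$ within the piece requires $u\cdot\dot x_j\ge\delta_j/T$ at some intermediate time. This quantity can then decrease by at most $\eta_j$, so it is positive at the return, and the second maneuver is toward $u$.

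Thus $|x_j|\ge\delta_j$ outside the maneuvers of layer $j$, and $|x_j|$ has a fixed positive lower bound during them. ∎
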